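# Extension complexity of the multi-product warehouse problem with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** For one product, Wolsey and Yaman gave linear size formulations of the convex hull of the warehouse problem with fixed costs, whether or not buying and selling in the same period is forbidden. We study how far this extends to $m$ products that share a warehouse of capacity $B$ over $n$ periods. Their unit flow formulation generalizes with size $O(m^2nN)$, where $N$ counts the stock vectors obtained by moving and merging the initial stocks and the initial free space. We prove that this size is nearly optimal, for every vector of initial stocks, as soon as one product cannot be bought and sold in the same period. Precisely, for integer data and $n$ at least a fixed polynomial in $m$ and $B$, no linear extended formulation saves more than a factor polynomial in $m$ and $B$. The bound holds even without set-up variables. For such horizons, and up to factors polynomial in $m$, unit stocks require $4^m$ inequalities per period and distinct stocks require at least $m!$. Without the restriction, $O(3^m m)$ per period suffice.

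*Keywords:* Warehouse problem, Convex hull, Extended formulation, Complementarity, Lower bound

## 1. Introduction

In the warehouse problem of Cahn [1], a trader with limited storage space plans purchases and sales at known prices. Charnes and Cooper [2] and Eastman [3] considered several products competing for the same space. This is the version that we study.

There are $m$ products, $n$ periods and a capacity $B>0$. Product $i$ has initial stock $S_i\ge0$, and the initial free space is $S_0=B-\sum_{i=1}^m S_i\ge0$. We write $[a,b]$ for $\{a,\dots,b\}$. Let $x_{it}$, $y_{it}$ and $s_{it}$ be the purchase, the sale and the closing stock of product $i$ in period $t$, with $s_{i0}=S_i$. The constraints are

$$s_{i,t-1}+x_{it}=y_{it}+s_{it}\qquad i\in[1,m],\ t\in[1,n],\tag{1}$$

$$x_{it}\ge0,\quad 0\le y_{it}\le s_{i,t-1}\qquad i\in[1,m],\ t\in[1,n],\tag{2}$$

$$\sum_{i=1}^m s_{it}\le B\qquad t\in[1,n].\tag{3}$$

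For $m=1$, Wolsey and Yaman [4] added fixed costs and, in one variant, a complementarity constraint that forbids a purchase and a sale in the same period. They built a unit flow network on the possible stock levels and projected it. Each of their variants has a formulation of size $O(n)$, and complementarity changes very little. Bansal and Günlük [5,6] extended the network approach, for one product, to bounds on trades and to several vendors. They obtained polynomial cases and NP-hardness results. We know of no earlier study of formulation size for several products with complementarity.

Lower bounds on formulation size go back to Yannakakis [7]. Fiorini et al. [8] used squares of affine functions to prove an exponential bound for the correlation polytope. Kaibel and Weltge [9] improved it to $1.5^d$ for the polytope with $2^d$ vertices. Avis and Tiwary [10] transferred such bounds to other problems through faces and projections. Aboulker et al. [11] and Faenza et al. [12] gave bounds in terms of treewidth, and a recent preprint [13] derives exponential bounds from bounded independence. The bounds in [9,11,12] match dynamic programming only up to a constant factor in the exponent. We obtain a comparison for each individual vector of initial stocks, and the loss is polynomial when the stocks and the capacity are polynomially bounded integers.

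The proof has four steps:

1. using one complementarity constraint to express, on a face, that two products are not both in stock;
2. using this test to let one lot of goods act as a finite control for the others;
3. letting the control create a stock vector and then read it repeatedly, with errors excluded by a sum of squares that is affine on the face;
4. applying a rectangle covering argument to hash values of the stock vector.

The last step combines the squared inequalities of [8] with standard tools. The main contribution lies in the first three, which turn the quantities in stock into a readable memory.

### 1.1. Variants and main results

Let $R\subseteq[1,m]$ be the set of products subject to complementarity. With set-up variables for buying and selling, the additional constraints are

$$x_{it}\le Bz_{it},\quad y_{it}\le Bw_{it},\quad z_{it},w_{it}\in\{0,1\}\qquad i\in[1,m],\ t\in[1,n],\tag{4}$$

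$$z_{it}+w_{it}\le1\qquad i\in R,\ t\in[1,n].\tag{5}$$

We consider two sets.

- $X_R$ is defined by (1)–(5). For $m=1$, the choices $R=\emptyset$ and $R=\{1\}$ give the variants WP2 and WP3 of [4]. Their variant WP1 is a projection of WP2.
- $Y_R$ is the projection of $X_R$ onto $(x,y,s)$. It is defined by (1)–(3) and $x_{it}y_{it}=0$ for $i\in R$ and $t\in[1,n]$. This is the model without fixed costs.

For a set $X$, let $\operatorname{xc}(X)$ be the least number of inequalities in a linear extended formulation of $\operatorname{conv}(X)$. This number does not increase when we pass to a face or an affine image.

Regard $S_0,\dots,S_m$ as the sizes of $m+1$ *lots*. There are also $m+1$ *positions*, namely the products and position $0$ for free space. A *state* is a vector $\sigma$ obtained by placing each lot in some position:

$$\sigma_i=\sum_{j:\pi(j)=i}S_j\quad(i\in[0,m])\qquad\text{for some }\pi:[0,m]\to[0,m].$$

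Let $N$ be the number of distinct states. Let $L$ be the set of subset sums of $S_0,\dots,S_m$, and put $D=|L|$. For integer data, $D\le B+1$.

**Theorem 1.** *There is an absolute constant $c$ such that, for all $m\ge2$, all $B$ and $S$, all $R\ne\emptyset$ and all $n\ge m^cD$,*

$$\frac{nN}{m^cD}\ \le\ \operatorname{xc}(Y_R)\ \le\ \operatorname{xc}(X_R)\ \le\ c\,m^2nN.$$

**Theorem 2.** *There is an absolute constant $c$ such that the following hold for $m\ge2$, $R\neq\emptyset$ and $n\ge m^c$.*

*(i) Suppose that $k\ge1$ products have initial stock $1$, the others have none, and $B=k$. Then $\operatorname{xc}(Y_R)$ and $\operatorname{xc}(X_R)$ are within a factor $m^c$ of $n\binom{m+k}{k}$.*

*(ii) Suppose that $S_1,\dots,S_m$ are pairwise distinct real numbers. Then $\operatorname{xc}(Y_R)$ and $\operatorname{xc}(X_R)$ lie between $n\,m!/m^c$ and $c\,n(m+1)^{m+3}$.*

In contrast, known methods give $\operatorname{xc}(X_\emptyset)=O(3^kmn)$ when $k$ products are initially in stock (Proposition 3). A single inequality $z_{1t}+w_{1t}\le1$ per period therefore has three effects. For $m$ unit stocks, it raises the base of the exponential from at most $3$ to exactly $4$. For distinct stocks, it makes the size superexponential in $m$. It also rules out formulations of size $f(k)\operatorname{poly}(m,n)$, for any function $f$.

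The construction applies to algorithms as well. Below, poly denotes a polynomial in the input length.

**Theorem 3.** *Let $R=\{1\}$ or $R=[1,m]$, and let $0<\varepsilon<1$. Suppose that linear functions can be optimized over $Y_R$ either*

- *in time $4^{(1-\varepsilon)m}\operatorname{poly}$ when all $S_i=1$ and $B=m$, or*
- *in time $(m!)^{1-\varepsilon}\operatorname{poly}$ when $S_i=i$ and $B=m(m+1)/2$.*

*Then satisfiability of CNF formulas with $\nu$ variables can be decided in randomized time $2^{(1-\varepsilon)\nu}\operatorname{poly}$.*

This conclusion would refute the randomized form of the strong exponential time hypothesis [14].

Section 2 describes the extreme points and gives the upper bounds. Section 3 proves the lower bounds, and Section 4 discusses their scope.

## 2. Extreme points and extended formulations

System (1)–(3) describes a flow of storage space. For each $t\in[1,n]$, take nodes $(i,t)$ with $i\in[0,m]$, and identify all nodes $(i,n+1)$ with one sink. Node $(i,1)$ has supply $S_i$. The arcs are as follows, where $i\in[1,m]$.

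| Arc | Flow |
|---|---|
| $(i,t)\to(0,t)$ | $y_{it}$ |
| $(i,t)\to(i,t+1)$ | $s_{i,t-1}-y_{it}$ |
| $(0,t)\to(i,t+1)$ | $x_{it}$ |
| $(0,t)\to(0,t+1)$ | $B-\sum_j s_{jt}$ |

The solutions of (1)–(3) are exactly the nonnegative flows in this acyclic network. The next statement is the usual property of extreme flows [15].

**Proposition 1.** *At an extreme point of $\operatorname{conv}(X_R)$, each node sends flow on at most one arc. Thus, in each period, every product is sold completely or not at all. The resulting free space is either left free or filled with one product.*

**Proof.** Suppose that a node sends flow on two arcs. Extend them to two paths to the sink along arcs with positive flow. A small amount can be shifted from either path to the other with $z$ and $w$ fixed, because the bounds $x_{it},y_{it}\le B$ follow from (1)–(3). So the point is not extreme. □

The unit flow formulation of [4] now generalizes if we treat the products one at a time.

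**Proposition 2.** *For every $R$, $\operatorname{xc}(X_R)=O(m^2nN)$.*

**Proof.** For every state $\sigma$, take nodes $(t,\sigma)$ for $t\in[0,n]$ and nodes $(t,j,i,\sigma)$ for $t\in[1,n]$ and $i,j\in[0,m]$. There are three kinds of arcs.

- An arc from $(t-1,\sigma)$ to $(t,j,0,\sigma)$ selects the position $j$ that will receive the free space.
- From $(t,j,i-1,\sigma)$ there is one arc for each choice of $y_{it}\in\{0,\sigma_i\}$ and binary $z_{it},w_{it}$ satisfying $y_{it}\le Bw_{it}$ and (5), with $z_{it}=1$ if $i=j$. It leads to $(t,j,i,\sigma')$, where $\sigma'$ results from moving $y_{it}$ from position $i$ to position $0$.
- An arc from $(t,j,m,\sigma)$ to $(t,\sigma')$ moves $\sigma_0$ to position $j$. It carries the label $x_{jt}=\sigma_0$ if $j\ge1$.

Each $\sigma'$ is again a state. Adding the labels along a path from $(0,S)$ to layer $n$ gives a point of $X_R$, with $s$ determined by (1). By Proposition 1, all extreme points arise in this way. Hence $\operatorname{conv}(X_R)$ is an affine image of a unit flow polytope with $O(m^2nN)$ arcs. □

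For $R=\emptyset$, the recursion of Dreyfus and Wagner [16] and Erickson et al. [17] applies. It becomes a formulation by the method of Martin et al. [18]. We include the argument for comparison.

**Proposition 3.** *If $k$ products have positive initial stock, then $\operatorname{xc}(X_\emptyset)=O(3^kmn)$.*

**Proof.** Let $K=\{j\in[0,m]:S_j>0\}$, so $|K|\le k+1$. Consider pairs $(v,A)$, where $v$ is a node of the space network and $\emptyset\ne A\subseteq K$. They are produced by the following $O(3^kmn)$ rules.

- The pair $((j,1),\{j\})$ is produced from nothing.
- For an arc $(u,v)$, the pair $(v,A)$ is produced from $(u,A)$. This adds $\sum_{j\in A}S_j$ to the flow on the arc and $1$ to a counter $\zeta_{uv}$.
- For $\emptyset\ne A'\subsetneq A$, the pair $(v,A)$ is produced from $(v,A')$ and $(v,A\setminus A')$.

Delete the pairs that cannot be derived and the rules that involve them. Give each remaining rule a nonnegative variable. Require production minus consumption to be $1$ for $(\text{sink},K)$ and $0$ for every other pair.

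The image of this system in the flows and counters is the convex hull of the vectors given by derivations of $(\text{sink},K)$. Indeed, every derivation gives a solution. Conversely, fix linear costs and let $V(v,A)$ be the least cost of deriving $(v,A)$. The cost of a rule is at least the value $V$ of its output minus the values of its inputs. Summing shows that every solution costs at least $V(\text{sink},K)$.

Now require each set-up variable to lie between the counter of its arc and $1$. By Proposition 1, every extreme point of $\operatorname{conv}(X_\emptyset)$ is feasible. Conversely, a derivation with its counters truncated at $1$ gives a point of $X_\emptyset$. Moreover, $\operatorname{conv}(X_\emptyset)$ is closed under increasing a set-up variable to any value at most $1$. So every feasible point lies in $\operatorname{conv}(X_\emptyset)$. □

## 3. Proof of the lower bounds

Assume that $R\ne\emptyset$. We construct a face of $\operatorname{conv}(Y_R)$ by *restrictions*. A restriction takes an affine function that is nonnegative on the solutions retained so far and keeps those on which it vanishes. Starting from $Y_R$, the convex hull of the retained solutions is always a face. We call a quantity *affine* if it agrees with an affine function of $(x,y,s)$ on the retained solutions. It then stays affine after further restrictions.

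The equations $x_{it}=0$, $y_{it}=0$, $y_{it}=s_{i,t-1}$ and $\sum_i s_{it}=B$ are restrictions. We may therefore forbid a trade, require a product to be *sold out*, or require the warehouse to be *filled*. We treat the periods in order and forbid every trade that is not mentioned. A feasible plan for the first periods always extends to all $n$ periods by doing nothing.

### A finite control

Assume for now that $m>132$. We reserve 132 *auxiliary* products:

- a product $\rho\in R$;
- three products $\alpha,\beta,\delta$;
- two products $C_\gamma$ and $C'_\gamma$ for each word $\gamma\in\{0,1\}^6$.

If some product has positive initial stock, we include one such product among them. Number the remaining products $1,\dots,d$, where $d=m-132$. Then

$$\kappa=B-\sum_{i=1}^dS_i>0.$$

In period 1 all auxiliary products are sold out. In period 2 the warehouse is filled with $C_{000000}$. Every operation below starts and ends with a full warehouse. We write $\sigma_i$ for the stock of product $i$ at the start of an operation.

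The operation $\mathrm{Move}(i,J)$ takes two periods. Product $i$ is sold out in the first, and the warehouse is filled with products from $J$ in the second. This distributes $\sigma_i$ over $J$ in an arbitrary way. If $J=\emptyset$, it requires $\sigma_i=0$.

**Proposition 4.** *Let $i$, $j$ and $\rho$ be distinct, and let $\rho$ be out of stock. There is an operation $\mathrm{Test}(i,j)$ of seven periods that is feasible exactly when $\sigma_i\sigma_j=0$ and that restores all stocks.*

**Proof.** Apply $\mathrm{Move}(i,\{\rho\})$. In the next period, say $t-1$, sell out $j$. In period $t$, require $y_{\rho t}=s_{\rho,t-1}=\sigma_i$ and allow $\rho$ to be bought.

If $x_{\rho t}>0$, then $y_{\rho t}=0$ by complementarity, so the available space is $\sigma_j=y_{j,t-1}$. Hence

$$x_{\rho t}\le y_{j,t-1}$$

holds on all retained solutions, and we restrict to equality. Period $t$ now sells $\sigma_i$ and buys $\sigma_j$ units of $\rho$. This is feasible exactly when $\sigma_i\sigma_j=0$, and it leaves free space $\sigma_i$. Fill the warehouse with $i$ in period $t+1$, and apply $\mathrm{Move}(\rho,\{j\})$. □

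This is the only place where complementarity is used. We build two further operations, each with a constant number of periods. Before and after each of them, one product $C_\gamma$ has stock $\kappa$, and all other auxiliary products except possibly $\delta$ are out of stock. We call $\gamma$ the *control word* and name its bits $a,a',g,g',p,f$. Each bit is affine, since it is a sum of stocks divided by $\kappa$.

**Step.** Let $G$ be a relation on words. Perform the following.

1. Apply $\mathrm{Move}(C_\gamma,\{C'_{\gamma'}:(\gamma,\gamma')\in G\})$ for every $\gamma$.
2. Test every pair of distinct products $C'_\gamma,C'_{\gamma'}$.
3. Apply $\mathrm{Move}(C'_\gamma,\{C_\gamma\})$ for every $\gamma$.

The tests prevent the amount $\kappa$ from being split. So a Step replaces the control word $\gamma$ by an arbitrary $\gamma'$ with $(\gamma,\gamma')\in G$, and it is infeasible if there is none. In particular, a Step can update bits, choose bits freely, or require a bit to have a given value.

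**Transfer$(i,j)$.** For $i,j\in[1,d]\cup\{\delta\}$, perform the following.

1. Apply $\mathrm{Move}(i,\{\alpha,\beta\})$.
2. Apply $\mathrm{Test}(\alpha,C_\gamma)$ for all words with $a=0$, and $\mathrm{Test}(\beta,C_\gamma)$ for all words with $a=1$.
3. Apply $\mathrm{Move}(\alpha,\{j\})$ and $\mathrm{Move}(\beta,\{i\})$.

The tests force $\alpha$ to receive $a\sigma_i$ and $\beta$ to receive $(1-a)\sigma_i$. Thus the stock of $i$ passes to $j$ if $a=1$, and nothing changes if $a=0$. Moreover, $a\sigma_i$ is affine, since it is a stock of $\alpha$. We write $\mathrm{Measure}(i)$ for $\mathrm{Transfer}(i,i)$. It restores all stocks and makes $a\sigma_i$ affine.

Finally, the control can *choose* one entry from a list. First set $a'=0$. For each entry in turn, a Step chooses $a$ freely if $a'=0$, sets $a=0$ otherwise, and then replaces $a'$ by $\max\{a,a'\}$. The operations attached to that entry follow. A last Step requires $a'=1$. Thus $a=1$ during exactly one entry, and this can be any entry. The bits $g,g'$ allow a second, outer choice in the same way.

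### Writing a stock vector

Let $\mathcal W\subseteq L^d$ be the set of vectors obtained by placing the lots $1,\dots,d$ in the positions $1,\dots,d$. Then

$$|\mathcal W|\ge N/(m+1)^{266}.\tag{6}$$

To see this, first delete the other 133 lots. Each deletion divides the number of vectors by at most $m+1$. Then delete 133 positions. While there are more than $d$ positions, every placement leaves one unused. The vector is determined by the index of that position and a vector on one position fewer. So each of these deletions also divides the number by at most $m+1$.

**Proposition 5.** *There is a sequence of $O(m^2)$ periods after which the possible vectors $\sigma=(\sigma_1,\dots,\sigma_d)$ are exactly those of $\mathcal W$, and $\|\sigma\|^2$ is affine.*

**Proof.** We first merge lots. For $i=1,\dots,d$ in turn, choose $j$ from the list $[1,i]$. To each entry $j<i$ attach $\mathrm{Measure}(j)$ followed by $\mathrm{Transfer}(i,j)$. To the entry $j=i$ attach nothing.

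When its turn comes, product $i$ still has stock $S_i$. So entry $j<i$ increases $\|\sigma\|^2$ by $2S_i\cdot a\sigma_j$, which is affine by the measurement. The initial value of $\|\sigma\|^2$ is constant, and hence the final value is affine. Any partition of the lots can be formed by sending each lot to the smallest index in its class.

We then permute the stocks. For each pair $i<j$ in lexicographic order, choose $a$ freely and apply $\mathrm{Transfer}(i,\delta)$, $\mathrm{Transfer}(j,i)$ and $\mathrm{Transfer}(\delta,j)$. These optional exchanges realize every permutation, as in selection sort, and they preserve $\|\sigma\|^2$. □

### Reading a stock vector

From now on $\sigma$ does not change. A *parity function* is a function

$$\chi(\sigma)=\chi_1(\sigma_1)+\dots+\chi_d(\sigma_d)\pmod 2$$

with arbitrary tables $\chi_i:L\to\{0,1\}$. Adding a constant to a parity function gives another one.

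**Proposition 6.** *Given $b\ge1$ parity functions, there is a sequence of $O(bmD)$ periods that is feasible for every $\sigma\in\mathcal W$ and every control word, and that preserves $\sigma$, $g$ and $g'$. It ends with $f=g$ if all the functions vanish at $\sigma$, and with $f=0$ otherwise.*

**Proof.** Set $f=g$, and treat each given function $\chi$ as follows. Set $p=0$. For $i=1,\dots,d$, choose a value from the list $L$. To the entry $v$ attach $\mathrm{Measure}(i)$ and a Step that adds $a\chi_i(v)$ to $p$ modulo 2.

Let $a_{iv}$ be the value of $a$ during this entry, and let $v_i$ be the value chosen for $i$. Then

$$\sum_{i=1}^d(\sigma_i-v_i)^2=\|\sigma\|^2-2\sum_{i=1}^d\sum_{v\in L}v\,(a_{iv}\sigma_i)+\sum_{i=1}^d\sum_{v\in L}v^2a_{iv}.\tag{7}$$

The first term on the right is affine by Proposition 5, the second by the measurements, and the third because bits are affine. The left side is nonnegative, so we may restrict it to zero. This retains exactly the choice $v_i=\sigma_i$ for all $i$, which is available for every $\sigma\in\mathcal W$.

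Consequently $p=\chi(\sigma)$. One more Step sets $f=0$ if $p=1$. □

### Counting rectangles

Put $\lambda=2m^2$ and $q=\lambda^8$. Then $q$ is even and $|\mathcal W|\le m^m\le2^\lambda$. We assign to the vectors of $\mathcal W$ sets with small pairwise intersections, as in the designs of Nisan and Wigderson [19]. We obtain them by universal hashing [20].

Let $b=\lceil\log_2(4q)\rceil$. Choose maps $h_1,\dots,h_q:\mathcal W\to\{0,1\}^b$ whose coordinates are parity functions with independent, uniformly random tables. For $\sigma\ne\sigma'$, the events $h_l(\sigma)=h_l(\sigma')$ are independent and have probability $2^{-b}$. The probability that at least $\lambda$ of them occur is at most $q^\lambda2^{-b\lambda}\le4^{-\lambda}$. There are fewer than $4^\lambda$ pairs. We can therefore fix the maps so that the subsets

$$F_\sigma=\{(l,h_l(\sigma)):l\in[1,q]\}$$

of $U=[1,q]\times\{0,1\}^b$ satisfy

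$$|F_\sigma|=q,\qquad |F_\sigma\cap F_{\sigma'}|<\lambda\quad(\sigma\ne\sigma').\tag{8}$$

Note that $|U|\le8q^2$. For $\xi\in\{-1,1\}^U$ and $F\subseteq U$, write $\xi(F)=\sum_{e\in F}\xi_e$.

**Proposition 7.** *Let $m$ be sufficiently large, and let $\mathcal B\subseteq\mathcal W$ have $\lambda^6$ elements. For uniformly random $\xi$,*

$$\Pr[\xi(F_\sigma)\ne0\text{ for all }\sigma\in\mathcal B]\le2^{-\lambda}.$$

**Proof.** For $\sigma\in\mathcal B$, let $H_\sigma$ be the part of $F_\sigma$ that is shared with other sets $F_{\sigma'}$, $\sigma'\in\mathcal B$. By (8), $|H_\sigma|\le\lambda^7$. Hoeffding's inequality gives

$$\Pr[|\xi(H_\sigma)|>2\lambda^4]\le2\exp(-2\lambda).$$

Fix the signs of all shared elements, and suppose that $|\xi(H_\sigma)|\le2\lambda^4$ for every $\sigma\in\mathcal B$. The sets $F_\sigma\setminus H_\sigma$ are disjoint, so their sums are independent.

Consider one of these sets, of size $\ell$. We have $q/2\le\ell\le q$. The number $-\xi(H_\sigma)$ has the parity of $\ell$, because $q$ is even, and its absolute value is at most $3\sqrt\ell$. By the de Moivre–Laplace local limit theorem, a sum of $\ell$ random signs takes this value with probability at least $\eta/\sqrt\ell\ge\eta/\lambda^4$. Here $\eta>0$ is an absolute constant.

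The probability in the statement is therefore at most

$$2\lambda^6\exp(-2\lambda)+(1-\eta/\lambda^4)^{\lambda^6}\le2\lambda^6\exp(-2\lambda)+\exp(-\eta\lambda^2).$$

This is at most $2^{-\lambda}$ for large $\lambda$. □

We use the following form of Yannakakis's theorem [7,8]. Suppose that a polytope has an extended formulation with $r$ inequalities. Form a matrix by evaluating affine functions that are nonnegative on the polytope at points of the polytope. This matrix has nonnegative rank at most $r+1$. In particular, its positive entries can be covered by $r+1$ *rectangles*, that is, submatrices with only positive entries.

### Proof of Theorem 1

The upper bounds follow from projection and Proposition 2.

For the lower bound, first note that $\operatorname{conv}(Y_R)$ has dimension at least $n-1$. Indeed, we may sell everything in period 1 and then fill the warehouse with product 1 in any one later period, or never. Thus $\operatorname{xc}(Y_R)\ge n-1$. Since $N\le(m+1)^{m+1}$, this settles all $m$ below any fixed constant, provided $c$ is large. We may therefore assume that $m>132$ and that Proposition 7 applies.

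After the periods of Proposition 5, we append $T$ *rounds* and choose one of them using $g,g'$. Let $g_\tau$ be the value of $g$ in round $\tau$. For $(e,e')\in U^2$, the condition $e,e'\in F_\sigma$ says that $2b$ parity functions vanish at $\sigma$. In each round we apply Proposition 6 to every such pair. The resulting values of $f$ are the affine quantities

$$f_{\tau ee'}=g_\tau\cdot\mathbf 1[e,e'\in F_\sigma].$$

For some absolute constant $c_1$, a round takes at most $m^{c_1}D$ periods, and all operations outside the rounds take at most $m^{c_1}$. If $n\ge4m^{c_1}D$, we can therefore take

$$T=\left\lfloor\frac{n}{2m^{c_1}D}\right\rfloor\ge\frac{n}{4m^{c_1}D}.\tag{9}$$

For $\tau\in[1,T]$ and $\xi\in\{-1,1\}^U$, we have

$$\sum_{e,e'\in U}\xi_e\xi_{e'}f_{\tau ee'}=g_\tau\,\xi(F_\sigma)^2$$

on the retained solutions. The left side is thus an affine function that is nonnegative on the face.

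For each $\tau'\in[1,T]$ and $\sigma\in\mathcal W$, fix a retained solution that writes $\sigma$ and chooses round $\tau'$. Evaluating the functions at these solutions gives a block diagonal matrix with $T$ blocks. Each block has entries $\xi(F_\sigma)^2$. A nonempty sum of random signs vanishes with probability at most $1/2$, so the matrix has at least $T|\mathcal W|2^{|U|}/2$ positive entries.

A rectangle lies within one block. If it has fewer than $\lambda^6$ columns, it has at most $\lambda^62^{|U|}$ entries. Otherwise, by Proposition 7, it has at most $2^{|U|-\lambda}$ rows. It then has at most $2^{|U|}$ entries, since $|\mathcal W|\le2^\lambda$. Hence

$$\operatorname{xc}(Y_R)+1\ge\frac{T|\mathcal W|}{2\lambda^6}.\tag{10}$$

As $\operatorname{xc}(Y_R)\ge1$ and $\lambda=2m^2$, the theorem follows from (6), (9) and (10). □

### Proofs of Theorems 2 and 3

**Proof of Theorem 2.** In (i), the states are the nonnegative integer vectors with $m+1$ entries that sum to $k$. So $N=\binom{m+k}{k}$ and $D=k+1\le m+1$, and Theorem 1 applies.

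In (ii), the upper bound follows from Proposition 2 and $N\le(m+1)^{m+1}$. For the lower bound, omit the merging phase in Proposition 5. Then $\|\sigma\|^2$ is constant, and $\mathcal W$ is replaced by the $d!$ rearrangements of $(S_1,\dots,S_d)$. In Proposition 6, replace $L$ by $\{S_1,\dots,S_d\}$. The proof of Theorem 1 now applies with $d$ in place of $D$, and with $d!\ge m!/m^{132}$ in place of (6). □

**Proof of Theorem 3.** Consider a CNF formula with $\nu$ variables. In the first family of instances $|\mathcal W|=\binom{2d-1}{d}$, and in the second $|\mathcal W|\ge d!$. Take the least $d$ for which the respective expression is at least $2^{\nu+1}$, and let $m=d+132$. Then $m=O(\nu)$. Moreover $4^m$ in the first case, and $m!$ in the second, is at most $2^\nu$ times a polynomial in $\nu$.

Choose $\nu$ independent random parity functions, and regard their values at $\sigma$ as a truth assignment. As $\sigma$ ranges over $\mathcal W$, these assignments are uniform and pairwise independent. By Chebyshev's inequality, a fixed assignment fails to occur with probability at most $2^\nu/|\mathcal W|\le1/2$.

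Apply Proposition 5 and set $g=1$. The violation of a clause says that certain parity functions vanish. For each clause, apply Proposition 6 to these functions and restrict to $f=0$. This takes polynomially many periods. The resulting face is nonempty exactly when some $\sigma\in\mathcal W$ gives a satisfying assignment.

Let $\Phi_1,\dots,\Phi_h$ be the affine functions of all the restrictions, in order, each multiplied by $\kappa$. They have integer coefficients. All variables lie between $0$ and $B$, so we can compute an integer $M$ with $|\Phi_l|\le M$ on $Y_R$ for all $l$. Minimize

$$\Phi=\sum_{l=1}^h(M+1)^{h-l}\Phi_l,$$

which has polynomial encoding length.

The extreme points of $\operatorname{conv}(Y_R)$ are integral by Proposition 1. At such a point, the first nonzero $\Phi_l$, if there is one, is a positive integer, and then $\Phi\ge1$. So the minimum is zero exactly when the face is nonempty. One call to the assumed algorithm therefore decides satisfiability in time $2^{(1-\varepsilon)\nu}\operatorname{poly}$, with one-sided error at most $1/2$. □

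## 4. Final remarks

The bounds for $Y_R$ also hold for other complementarity rules. Suppose that $x_{it}y_{jt}=0$ is imposed in all periods for the pairs $(i,j)$ in some nonempty set. One example is the rule that no product is bought in a period in which any product is sold. Reserve the products of one such pair $(\rho,\rho')$. In Proposition 4, let $\rho'$ hold the amount to be sold and let $\rho$ be the product bought. Every period of a retained solution has only purchases or only sales, so the other rules are satisfied. The upper bound for the continuous variables also persists, because the network of Proposition 2 selects the purchase before the sales.

Our results concern the whole convex hull, and hence arbitrary linear objectives. If fixed costs are nonnegative and no product sells for more than its buying price in the same period, simultaneous trades in a product can be cancelled. Constraints (5) then have no effect on the optimal value, and Proposition 3 applies.

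We have not tried to optimize the constant $c$, and the lower bounds are informative only for large $m$. The factor $D$ comes from reading a stock by listing its possible values. Theorem 2(ii) avoids this factor by giving up merged lots. We do not know whether it can be removed from Theorem 1 for arbitrary real stocks.
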